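# Exact robustness guarantees for feedback-based optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback-based optimization with an approximate Jacobian is known to converge when the resulting operator is strongly monotone for all admissible plants. We replace this hypothesis by an exact one. Given a convex set of operator Jacobians, let $\sigma$ be its distance to the nearest affine problem with two solutions. We show that the online approximate gradient method, with a safeguard that is inactive in the monotone case, converges geometrically whenever $\sigma>0$. The known step sizes and rate hold with $\sigma$ in place of the monotonicity constant. A variant that solves one convex program per measurement has a rate of the same order. The resulting bound of $O((L/\sigma)^2\log(1/\varepsilon))$ measurements, where $L$ bounds the Jacobians, is optimal among dimension-free bounds for all feedback algorithms. Two examples show an unbounded gain over the existing tests.

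## I. Introduction

Power grids and other large networks can be driven to an efficient operating point by placing an optimization algorithm in closed loop with the plant [2]. Measurements then stand in for a model of the disturbances. The algorithm still needs the input–output sensitivity, and in practice a fixed approximation is used.

Colombino, Simpson-Porco and Bernstein [1] analyzed this loop, called the online approximate gradient (OAG) algorithm. They proved geometric convergence when the approximate gradient is $\rho$-strongly monotone, and gave linear matrix inequalities (LMIs) that certify this property over a set of Jacobians. Their condition is only sufficient.

This paper determines how much Jacobian uncertainty feedback can tolerate, and at what speed. Specifically, we

- prove the convergence theorem of [1] with $\rho$ replaced by a regularity margin $\sigma\ge\rho$, using a safeguarded OAG that coincides with OAG under the hypotheses of [1] (Proposition 2);
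- show that $\sigma$ is the exact robustness radius, and that $\sigma>0$ is necessary and sufficient for polyhedral constraints (Proposition 3);
- give tests that need no common Lyapunov matrix, and an implementation by convex programming (Propositions 4–6);
- prove a matching lower bound for all algorithms, including those with memory and randomization (Proposition 7).

The later guarantees that we know for such loops retain a contraction hypothesis. Examples are quadratic contraction [3], diagonal dominance [4], non-Euclidean monotonicity [5] and diagonal stability [6]. Section VII exhibits plants with $\sigma>0$ on which OAG is unstable, so no sharper analysis of the unmodified iteration can reach our condition.

Outside feedback optimization, derivative-free descent on gap functions with line searches is studied in [7]. Dimension-free bounds for unconstrained problems with symmetric nonsingular Jacobians appear in [8]. Our margin is a global, uniform form of Robinson's strong regularity [9]. The idea of finding one descent direction for a convex set of nonsingular Jacobians goes back to Clarke's inverse function theorem [10, Sec. 7.1].

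*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $s_{\min}$ is the least singular value, $\mathrm{He}(A)=A+A^\top$ and $t_+=\max(t,0)$. The set $\mathcal U\subseteq\mathbb R^n$ is closed and convex with at least two points. Its projection is $p$, its normal cone at $u$ is $\mathcal N(u)$, and $\Lambda=\{(u,v):u\in\mathcal U,\ v\in\mathcal N(u)\}$.

## II. Preliminaries

A point $\bar u\in\mathcal U$ solves the variational inequality $\mathrm{VI}(\mathcal U,F)$ if $\mathrm{res}(\bar u)=0$, where
$$\mathrm{res}(u):=\min_{v\in\mathcal N(u)}\|F(u)+v\|.$$
The map $z\mapsto(p(z),z-p(z))$ is a bijection from $\mathbb R^n$ to $\Lambda$. The *normal map* of $F$ is $G(z)=F(p(z))+z-p(z)$; see [11].

**Definition 1 (Uncertain operator).** Let $\mathcal J\subset\mathbb R^{n\times n}$ be compact and convex, with $\|J\|\le L$ on $\mathcal J$. The class $\mathcal F$ consists of all $F:\mathcal U\to\mathbb R^n$ such that, for all $u,u'\in\mathcal U$,
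$$F(u)-F(u')=J(u-u')\quad\text{for some }J\in\mathcal J.\tag{1}$$

By the mean value theorem [10, Prop. 2.6.5], $\mathcal F$ contains every locally Lipschitz map whose Clarke Jacobians lie in $\mathcal J$. It therefore covers the polytopic class of [1]. Bounded linear fractional sets are covered by taking the closed convex hull, which preserves the monotonicity inequality certified in [1].

**Definition 2 (Regularity margin).** Set
$$\sigma(J):=\inf_{\substack{(u,v),(u',v')\in\Lambda\\ u\ne u'}}\frac{\|J(u-u')+v-v'\|}{\|u-u'\|},\qquad \sigma:=\min_{J\in\mathcal J}\sigma(J).$$

The minimum exists because $|\sigma(J)-\sigma(J')|\le\|J-J'\|$. Taking $v=v'=0$ gives $\sigma\le L$. Since $\langle u-u',v-v'\rangle\ge0$, the inequality $\mathrm{He}(J)\succeq2\rho I$ implies $\sigma(J)\ge\rho$.

**Proposition 1 (Well-posedness).** *If $\sigma>0$ and $F\in\mathcal F$, the normal map of $F$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$. Hence $F(u)+v=q$ has exactly one solution in $\Lambda$ for each $q$. In particular, $\mathrm{VI}(\mathcal U,F)$ has a unique solution $\bar u$, and*
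$$\sigma\|u-\bar u\|\le\mathrm{res}(u)\qquad\forall u\in\mathcal U.\tag{2}$$

*Proof.* By (1), $\|G(z)-G(z')\|\ge\sigma\|p(z)-p(z')\|$. Consequently
$$\|z-z'\|\le\Big(1+\frac{1+L}{\sigma}\Big)\|G(z)-G(z')\|.$$
So the Lipschitz map $G$ is injective with closed image. The image is open by invariance of domain, hence equals $\mathbb R^n$. The first inequality gives (2). ∎

## III. Approximate gradient vs safeguarded feedback

### A. The online approximate gradient

The plant is $y=\pi(u,w)$ with $w$ unknown, and the cost $f(u)+g(y)$ is to be minimized over $\mathcal U$. Given an approximation $\Pi$ of $\partial\pi$, one measurement of $y$ yields the value of
$$F(u)=\nabla f(u)+\Pi^\top\nabla g(\pi(u,w)).$$
The solutions of $\mathrm{VI}(\mathcal U,F)$ are the *online approximate solutions* of [1]. OAG is the iteration $u_{k+1}=p(u_k-\tau F(u_k))$.

In [1], $\mathcal U=\mathbb R^{n_1}\times\mathcal U_2\times\mathcal U_3$ with $\mathcal U_2$ a box. The set $\mathcal P$ consists of the positive definite matrices $\mathrm{blkdiag}(P_1,P_2,I)$ with $P_2$ diagonal. By [1, Prop. 3], OAG converges geometrically for $0<\tau<2\rho/L^2$ if $F$ is $\rho$-strongly monotone and $L$-Lipschitz in the inner product defined by some $P\in\mathcal P$.

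Such a $P$ leaves the projection and the normal cones unchanged. Scaling $u$ and $F$ by $P^{1/2}$ thus reduces the problem to $P=I$. We work in these coordinates, so all our results also hold in every weighted norm allowed in [1].

### B. A safeguarded iteration

Fix $0<\rho\le\sigma$ and $0<\tau<2\rho/L^2$, and put
$$\lambda:=\sqrt{1-2\tau\rho+\tau^2L^2}<1.$$
The algorithm takes the OAG step if that step is certain to reduce the residual. Otherwise it takes a damped Newton step, using a model $\hat J$ that is the worst case for its own step.

**Algorithm 1 (Safeguarded OAG).** Starting from $u_0\in\mathcal U$, iterate:

1. Apply $u_k$, measure, and form $F_k=F(u_k)$. Let $v_k$ minimize $\|F_k+v\|$ over $\mathcal N(u_k)$, and set $r_k=F_k+v_k$.
2. Let $d=p(u_k-\tau F_k)-u_k$. If $\max_{J\in\mathcal J}\|(I-\tau J)d\|\le\lambda\tau\|r_k\|$, set $u_{k+1}=u_k+d$.
3. Otherwise, for $J\in\mathcal J$, define $(u_k+d_J,v_J)\in\Lambda$ by
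$$Jd_J+v_J-v_k=-\tau\rho\,r_k.\tag{3}$$
Choose $\hat J\in\mathcal J$ such that
$$\langle F_k+v_{\hat J},(J-\hat J)d_{\hat J}\rangle\le0\qquad\forall J\in\mathcal J,\tag{4}$$
and set $u_{k+1}=u_k+d_{\hat J}$.

Each iteration uses one measurement at a feasible input, and stores nothing but that input.

**Proposition 2 (Convergence without monotonicity).** *Let $\sigma>0$. Algorithm 1 is well defined, and for every $F\in\mathcal F$,*
$$\sigma\|u_k-\bar u\|\le\mathrm{res}(u_k)\le\lambda^k\,\mathrm{res}(u_0).$$
*The choice $\rho=\sigma$, $\tau=\sigma/L^2$ gives $\lambda^2=1-\sigma^2/L^2$. If $\mathrm{He}(J)\succeq2\rho I$ on $\mathcal J$, step 3 is never executed and the algorithm is OAG.*

*Proof.* We first show that $\hat J$ exists. By Proposition 1, (3) has a unique solution. Comparing it with $(u_k,v_k)$ gives
$$\|d_J\|\le\tau\rho\|r_k\|/\sigma\le\tau\|r_k\|.\tag{5}$$
Subtracting (3) for $J$ and $J'$ gives
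$$J(d_J-d_{J'})+v_J-v_{J'}=(J'-J)d_{J'},$$
so $\sigma\|d_J-d_{J'}\|\le\tau\|r_k\|\,\|J-J'\|$. Hence $d_J$ and $v_J$ are continuous in $J$. By Brouwer's theorem, the map
$$J\mapsto\mathrm{Proj}_{\mathcal J}\big(J+(F_k+v_J)d_J^\top\big),$$
with the Frobenius projection, has a fixed point $\hat J$. The fixed-point condition is (4).

Next we show that $\mathrm{res}(u_{k+1})\le\lambda\|r_k\|$. Write $d=u_{k+1}-u_k$ and $F(u_{k+1})=F_k+Jd$ with $J\in\mathcal J$.

If step 2 is accepted, then $v^+=-F_k-d/\tau$ belongs to $\mathcal N(u_{k+1})$. The test gives
$$\|F(u_{k+1})+v^+\|=\|(I-\tau J)d\|/\tau\le\lambda\|r_k\|.$$

If step 3 is used, put $s=F_k+v_{\hat J}$. By (3), $s+\hat Jd=(1-\tau\rho)r_k$. Definition 2 with zero normals gives $\|\hat Jd\|\ge\rho\|d\|$. Using (4) and then (5),
$$\begin{aligned}
\mathrm{res}(u_{k+1})^2&\le\|s+Jd\|^2\le\|s\|^2+2\langle s,\hat Jd\rangle+L^2\|d\|^2\\
&=\|s+\hat Jd\|^2+L^2\|d\|^2-\|\hat Jd\|^2\\
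&\le\big[(1-\tau\rho)^2+(L^2-\rho^2)\tau^2\big]\|r_k\|^2=\lambda^2\|r_k\|^2.
\end{aligned}$$
Together with (2), this proves the bound.

Finally, $\mathrm{He}(J)\succeq2\rho I$ implies $\|I-\tau J\|\le\lambda$. Since $u_k=p(u_k+\tau v_k)$ and $p$ is nonexpansive, the OAG step has length at most $\tau\|r_k\|$. So the test in step 2 always succeeds. ∎

**Remark 1.** Every $\rho$-strongly monotone, $L$-Lipschitz map satisfies (1) with $\mathcal J=\{J:\mathrm{He}(J)\succeq2\rho I,\ \|J\|\le L\}$. To see this, use a scaled rotation on the span of $u-u'$ and $F(u)-F(u')$, and $\rho I$ on its complement. Thus [1, Prop. 3] is a special case of Proposition 2.

The error bound of [1, Prop. 4] extends as well. By (2), any KKT point $u^\star$ of the true problem satisfies
$$\|\bar u-u^\star\|\le\sigma^{-1}\big\|(\Pi-\partial\pi(u^\star,w))^\top\nabla g(\pi(u^\star,w))\big\|.$$

### C. Exactness of the condition

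Let $\mathcal J_\gamma=\{J+E:J\in\mathcal J,\ \|E\|\le\gamma\}$. Part (i) below is an instance of the radius principle for regularity; see [12].

**Proposition 3 (Exact robustness margin).**

*(i) If $0\le\gamma<\sigma$, then $\mathcal J_\gamma$ has margin at least $\sigma-\gamma$, so Proposition 2 applies to it. If $\gamma>\sigma$, some affine map with Jacobian in $\mathcal J_\gamma$ has two solutions.*

*(ii) If $\mathcal U$ is polyhedral, the following are equivalent:*

- *(a) $\sigma>0$;*
- *(b) every map $Ju+q$ with $J\in\mathcal J$ has at most one solution;*
- *(c) every $F\in\mathcal F$ has a unique solution, and a single feedback law converges to it geometrically for all $F\in\mathcal F$.*

*Proof.* (i) The first claim is the triangle inequality. If $\gamma>\sigma$, choose $J\in\mathcal J$ and $(u,v),(u',v')\in\Lambda$ with $\|Jd+v-v'\|<\gamma\|d\|$, where $d=u-u'$. Set
$$E=-(Jd+v-v')d^\top/\|d\|^2.$$
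Then $\|E\|<\gamma$, and both $u$ and $u'$ solve the VI for $F(x)=(J+E)(x-u)-v$.

(ii) Proposition 2 gives (a)⇒(c), and (c)⇒(b) is immediate. Under (b), the normal map $G$ of each $J\in\mathcal J$ is injective and piecewise affine. Its image is open, and is closed as a finite union of polyhedra. Thus $G^{-1}$ is continuous and piecewise affine on $\mathbb R^n$, hence Lipschitz. So $\sigma(J)>0$ for every $J\in\mathcal J$, and the minimum defining $\sigma$ is positive. ∎

Every continuously differentiable $F\in\mathcal F$ arises from a plant: take $f=0$, $g(y)=\frac12\|y\|^2$, $\Pi=I$ and $\pi=F$.

## IV. Robust regularity of uncertain operators

The condition $\sigma>0$ is checked one matrix at a time. No certificate has to be shared across $\mathcal J$, even though the Jacobian varies along a trajectory.

### A. Box constraints

**Proposition 4 (Margin on a box).** *Let $\mathcal U$ be a box with nonempty interior, and let $\mathcal I$ be the family of index sets containing all unconstrained coordinates. If the minors $\det J_{SS}$, $S\in\mathcal I$, have a common nonzero sign, with the empty minor equal to $1$, then*
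$$\sigma(J)=\min_{\emptyset\ne S\in\mathcal I}s_{\min}(J_{SS}).$$
*Otherwise $\sigma(J)=0$.*

*Proof.* Robinson [11] proved that the normal map of a linear map on a polyhedron is a homeomorphism exactly when its determinants on the full-dimensional cells have a common nonzero sign. On a box, the derivative of $p$ on a cell is the coordinate projector onto some $S\in\mathcal I$. Every such $S$ occurs, and the corresponding determinant is $\det J_{SS}$.

If the sign condition fails, Proposition 1 forces $\sigma(J)=0$. If it holds, $p\circ G^{-1}$ is piecewise affine with matrices $J_{SS}^{-1}\oplus0$. Its Lipschitz constant $1/\sigma(J)$ is the largest of their norms. ∎

On a bounded box, the condition therefore says that all principal minors are positive throughout $\mathcal J$. For norm-bounded uncertainty of radius $\gamma$ around $J_0$, Proposition 3 gives the exact threshold $\gamma=\sigma(J_0)$.

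### B. Polytopic uncertainty

The next test uses the standard vertex relaxation for parameter-dependent Lyapunov matrices [13]. Taking all $P_i$ equal recovers the test of [1, Prop. 5].

**Proposition 5 (LMI test).** *Let $\mathcal U$ and $\mathcal P$ be as in Section III-A, and let $\mathcal J=\mathrm{co}\{J_1,\dots,J_\nu\}$. Then $\sigma>0$ if there are $P_1,\dots,P_\nu\in\mathcal P$ with*
$$\mathrm{He}(P_iJ_i)\succ0,\qquad\mathrm{He}(P_iJ_j+P_jJ_i)\succeq0\quad(i<j).\tag{6}$$

*Proof.* For a convex combination $J=\sum t_iJ_i$, put $P=\sum t_iP_i\in\mathcal P$. By (6), $\mathrm{He}(PJ)\succ0$. Since $P\mathcal N(u)=\mathcal N(u)$, we have $\langle Pd,v-v'\rangle\ge0$ for $d=u-u'$. Hence
$$\|Pd\|\,\|Jd+v-v'\|\ge\langle Pd,Jd\rangle,$$
and $\sigma(J)>0$. ∎

## V. Implementation by convex programming

We do not claim that (4) can be solved efficiently in general. The following alternative is convex and requires no estimate of $\sigma$. It performs worst-case descent on Fukushima's regularized gap function [14].

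**Algorithm 2 (Worst-case gap descent).** Measure $F_k=F(u_k)$ and set $e_k=u_k-p(u_k-F_k/L)$. Let $u_{k+1}=u_k+d$, where $d$ minimizes
$$\langle F_k-Le_k,d\rangle+\max_{J\in\mathcal J}\langle e_k,Jd\rangle+\tfrac L2\|d\|^2\quad\text{subject to }u_k+d\in\mathcal U.\tag{7}$$

The analysis needs an auxiliary fact about transposes. For polyhedra it can be read off from [11]. Degree arguments for normal maps of general convex sets were developed by Ma and Sun [15], and Step 3 below follows Ball's invertibility argument [16].

**Lemma 1.** $\sigma(J^\top)=\sigma(J)$.

*Proof.* By symmetry, it suffices to assume $s:=\sigma(J)>0$ and prove $\sigma(J^\top)\ge s$. Let $G$ and $\tilde G$ be the normal maps of $J$ and $J^\top$.

*Step 1: derivatives.* The map $p$ is a Lipschitz gradient, so outside a null set $Z$ it has a symmetric derivative $D$. There, the derivatives of $G$ and $\tilde G$ are
$$A=I+(J-I)D,\qquad\tilde A=I+(J^\top-I)D.$$
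By Proposition 1, $G$ is a bi-Lipschitz homeomorphism, so $\det A$ has a constant nonzero sign. The definition of $s$ gives $\|DA^{-1}\|\le1/s$. We have $\det\tilde A=\det A$ and $\tilde A^\top D=DA$. Therefore $D\tilde A^{-1}=(DA^{-1})^\top$ also has norm at most $1/s$.

*Step 2: $\tilde G$ is proper, of degree $\pm1$.* Let $K$ be the recession cone of $\mathcal U$ and $K^\circ$ its polar. As $t\to\infty$, the sets $\mathcal U/t$ converge to $K$, so $p(tz)/t\to\mathrm{Proj}_K(z)$ locally uniformly. Thus $J$ has margin at least $s$ on $K$. Moreover, $\tilde G(tz)/t$ tends to the normal map $\tilde G_K$ of $J^\top$ on $K$.

We claim that each $c\in K^\circ$ is its own only preimage under $\tilde G_K$. Suppose $J^\top u+v=c$ with $u\in K$, $v\in K^\circ$ and $u\perp v$. For $t>0$, Proposition 1 provides $x\in K$ and $v'\in K^\circ$ with $x\perp v'$ and $Jx+v'=u+tv$. (For $K=\{0\}$ the claim is trivial.) Comparison with the pair $(0,tv)$ gives $\|x\|\le\|u\|/s$. Hence
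$$\|u\|^2\le\langle u,Jx\rangle=\langle c-v,x\rangle\le-\langle v,x\rangle=\frac{\langle x,u-Jx\rangle}{t}\to0.$$
So $u=0$ and $v=c$, as claimed.

The case $c=0$ shows that the positively homogeneous map $\tilde G_K$ vanishes only at $0$. Thus $\tilde G$ is proper and properly homotopic to $\tilde G_K$. Now take $c$ in the relative interior of $K^\circ$. Near $c$ the map $\tilde G_K$ is linear, and it is nonsingular there because $c$ is the only preimage of $c$. The degree is therefore $\pm1$.

*Step 3: the inverse is Lipschitz.* By Steps 1 and 2, each $q$ outside the null set $\tilde G(Z)$ has exactly one preimage. Set $\Sigma(q)=p(\tilde G^{-1}(q))$, which is locally bounded by properness. For a test function $\varphi$, apply the Piola identity $\int\nabla\psi^\top\operatorname{adj}\tilde A\,dz=0$ to $\psi=p_i\cdot(\varphi\circ\tilde G)$. This gives
$$\int p\,\nabla\varphi(\tilde G)^\top\det\tilde A\,dz=-\int\varphi(\tilde G)\,D\tilde A^{-1}\det\tilde A\,dz.$$
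Changing variables to $q=\tilde G(z)$ shows that $\Sigma$ has a weak derivative of norm at most $1/s$. Hence $\Sigma$ has a $1/s$-Lipschitz representative.

Since $\det\tilde A\ne0$ almost everywhere, preimages of null sets are null. So $p=\Sigma\circ\tilde G$ holds almost everywhere for this representative, and everywhere by continuity. This is the inequality $\sigma(J^\top)\ge s$. ∎

**Proposition 6 (Convergence of the convex iteration).** *If $\sigma>0$, then for every $F\in\mathcal F$, Algorithm 2 satisfies*
$$\|u_k-\bar u\|\le\frac3\sigma\Big(1-\frac{\sigma^2}{37L^2}\Big)^{k/2}\mathrm{res}(u_0).$$

*Proof.* Put $\kappa=L/\sigma\ge1$ and
$$\theta(u)=\max_{x'\in\mathcal U}\Big\{\langle F(u),u-x'\rangle-\tfrac L2\|u-x'\|^2\Big\}.$$
At $u=u_k$ the maximizer is $x=u-e$, where $e=e_k$. Also $v:=Le-F(u)\in\mathcal N(x)$. Thus
$$\theta(u)=\tfrac L2\|e\|^2+\zeta,\qquad\zeta:=-\langle v,e\rangle\ge0.$$

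Let $u^+=u+d$ be the next iterate, with $F(u^+)=F(u)+Jd$, and let $-\Delta$ be the optimal value of (7). Since $\langle v,x'-x\rangle\le0$ for all $x'\in\mathcal U$,
$$\begin{aligned}
\theta(u^+)&\le\tfrac1{2L}\|F(u^+)+v\|^2+\langle v,x-u^+\rangle\\
&\le\theta(u)+\langle J^\top e-v,d\rangle+\tfrac L2\|d\|^2\le\theta(u)-\Delta.
\end{aligned}\tag{8}$$

Optimality in (7) provides a maximizing $\hat J\in\mathcal J$ and $v^+\in\mathcal N(u^+)$ with
$$\hat J^\top e-v+Ld+v^+=0.$$
Hence $\Delta=\frac L2\|d\|^2+\langle v^+,d\rangle\ge\frac L2\|d\|^2$. Because $u^+-x=e+d$, the same equation can be written
$$\hat J^\top(u^+-x)+v^+-v=(\hat J^\top-LI)d.$$
Lemma 1 yields $\|e+d\|\le2\kappa\|d\|$, so $\|e\|\le3\kappa\|d\|$.

The vector $d$ also minimizes (7) with $J$ frozen at $\hat J$. Testing the feasible vector $-e$ gives $-\Delta\le\frac32L\|e\|^2-\zeta$. Therefore
$$\theta(u)\le\Delta+2L\|e\|^2\le(1+36\kappa^2)\Delta\le37\kappa^2\Delta.$$
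With (8), $\theta$ contracts by the factor $1-1/(37\kappa^2)$.

Finally, $\mathrm{res}(x)\le\|F(x)+v\|\le2L\|e\|$. By (2),
$$\|u-\bar u\|\le3\kappa\|e\|\le3\kappa\sqrt{2\theta(u)/L}.$$
Adding any element of $\mathcal N(u_0)$ to $F(u_0)$ can only increase the maximum defining $\theta(u_0)$. So $\theta(u_0)\le\mathrm{res}(u_0)^2/(2L)$, and the claim follows. ∎

**Remark 2.** For the soft output constraints of [1, Sec. V-A], $\mathcal J$ is the convex hull of the $\nu2^m$ matrices $H+\eta\Pi^\top Q\tilde\Pi_i$, with $Q$ a diagonal $0$–$1$ matrix. In that case
$$\max_{J\in\mathcal J}\langle e,Jd\rangle=\langle e,Hd\rangle+\eta\max_i\sum_{l=1}^m\big((\Pi e)_l(\tilde\Pi_id)_l\big)_+.$$
So (7) is a quadratic program over $\mathcal U$ with only $O(\nu m)$ additional constraints.

## VI. Optimality of the rate

Proposition 2 reduces the residual by a factor $\varepsilon$ within $\lceil2(L/\sigma)^2\log(1/\varepsilon)\rceil$ steps. For strongly monotone maps, the extragradient method needs only linear dependence on the condition number [17]. We show that the square is unavoidable in our setting.

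We hide a chain of coordinates from the algorithm, as in [18]. The difficulty is that the *convex hull* of all the hard Jacobians must remain well conditioned. We arrange this by letting the gain decrease slowly along the chain. Below, $C$ denotes absolute constants.

### A. A well-conditioned convex family

**Lemma 2.** *Let $0\le h<T$ be integers and $b\in[\frac12,4]^{h+1}$. Let $m_1,\dots,m_h>0$ satisfy $m_{j+1}\le e^{-1/(6T)}m_j$. For $x=(x_0,\dots,x_h)$, put $r_j=x_j-m_jx_{j-1}$, $1\le j\le h$. Then*
$$\|x\|\le C\big(|\langle b,x\rangle|+\sqrt T\|r\|\big).$$

*Proof.* Let $k$ be the last index with $m_k\ge1$, or $0$ if there is none. Define $\phi$ by $\phi_k=1$ and $\phi_j=m_j\phi_{j-1}$, and put $W=\|\phi\|_1$. Then $0<\phi_{k\pm l}\le e^{-l(l-1)/(12T)}$. It follows that
$$1\le W\le\min(T,C\sqrt T),\qquad\|\phi\|\le\sqrt W.$$

Solving the recursion outward from $k$ gives $x=x_k\phi+\Gamma r$. Here $\Gamma_{ij}=\phi_i/\phi_j$ for $i\ge j>k$, $\Gamma_{ij}=-\phi_i/\phi_j$ for $i<j\le k$, and the other entries vanish. By the decay of $m_j$, the nonzero entries satisfy
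$$|\Gamma_{ij}|\le\phi_{k+i-j},\qquad|\Gamma_{ij}|\le e^{-|i-j||j-k|/(6T)}.$$

The first bound makes all absolute row and column sums at most $W$, so $\|\Gamma\|\le W$. The second makes the absolute sum of column $j\ne k$ at most $7T/|j-k|$. The squares of the absolute column sums therefore total at most
$$W^2+2\int_0^\infty\min(W,7T/l)^2\,dl\le29TW.$$
Hence $\|\Gamma r\|_1\le\sqrt{29TW}\|r\|$.

Now $\frac12W|x_k|\le|\langle b,x\rangle|+4\|\Gamma r\|_1$. Substituting this into $\|x\|\le\sqrt W|x_k|+W\|r\|$ proves the claim. ∎

Fix integers $T\ge2$, $R\ge1$ and $N\ge2$. Index the coordinates by the nodes of the complete $N$-ary tree of depth $D=RT-1$. Write $a^-$ for the parent of node $a$, and $\ell(a)$ for its depth modulo $T$. For $\ell(o)=0$, the *block* $B(o)$ consists of $o$ and its descendants in the next $T-1$ generations.

A *flow* is a vector $\mu\ge0$ that equals $1$ at the root and whose sum over the children of any node $a$ is at most $\mu_a$. With $\alpha_j=\frac32e^{-j/(6T)}\in[\frac54,\frac32]$, define
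$$\begin{aligned}
(J_\mu u)_a&=u_a-\alpha_{\ell(a)}\mu_au_{a^-},&&\ell(a)\ge1,\\
(J_\mu u)_o&=T^{-1/2}\Big(u_o+\sum_{a\in B(o)\setminus\{o\}}\mu_au_a-\beta\mu_ou_{o^-}\Big),&&\ell(o)=0.
\end{aligned}$$
The last term is omitted at the root. Since $J_\mu$ is affine in $\mu$, these matrices form a compact convex set.

**Lemma 3.** *There is an absolute constant $\beta\in(0,\frac13]$ such that $\|J_\mu\|\le\frac72$ and $s_{\min}(J_\mu)\ge2\beta/\sqrt T$ for every flow $\mu$.*

*Proof.* The diagonal of $J_\mu$ has norm at most $1$. The parent terms form a matrix whose columns have disjoint supports and norms at most $\frac32$. The sums over blocks form rows with disjoint supports and norms at most $1$. This proves the upper bound.

The terms containing $\beta$ have norm at most $\beta/\sqrt T$, and removing them leaves a block-diagonal matrix. Fix a block and reset $\mu_o=1$. This preserves the flow inequalities within the block, and there $\|\mu\|^2\le T$. The block maps $x$ to $(T^{-1/2}\langle\mu,x\rangle,r)$, where
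$$r_a=x_a-(Sx)_a,\qquad(Sx)_a=\alpha_{\ell(a)}\mu_ax_{a^-}\qquad(a\ne o).$$

The nodes with $\mu_a>\frac12$ form a path $H$ starting at $o$. Let $Q$ be the remaining nodes. The columns of $S$ have disjoint supports, and column $a$ has $\ell^1$ norm at most $\frac32\mu_a$. Thus, in both the $\ell^1$ and $\ell^2$ operator norms,
$$\|S_{QQ}\|\le\tfrac34,\qquad\|S_{QH}\|\le\tfrac32.$$
The matrix $M=(I-S_{QQ})^{-1}$ is entrywise nonnegative, and both its norms are at most $4$. We have $x_Q=M(r_Q+S_{QH}x_H)$, so
$$\langle\mu,x\rangle=\langle b,x_H\rangle+\langle\mu_Q,Mr_Q\rangle,\qquad b=\mu_H+S_{QH}^\top M^\top\mu_Q.$$
The entries of $b$ lie in $[\frac12,4]$, and $|\langle\mu_Q,Mr_Q\rangle|\le4\sqrt T\|r\|$.

The flow is nonincreasing along $H$, so the gains $\alpha_{\ell(a)}\mu_a$ satisfy the hypothesis of Lemma 2. Since $\|x\|\le7\|x_H\|+4\|r\|$, that lemma gives
$$\|x\|\le C_0\sqrt T\big(T^{-1}\langle\mu,x\rangle^2+\|r\|^2\big)^{1/2}$$
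with an absolute constant $C_0\ge1$. Take $\beta=1/(3C_0)$. Each block then has least singular value at least $3\beta/\sqrt T$, and restoring the removed terms leaves at least $2\beta/\sqrt T$. ∎

### B. The lower bound

A *feedback algorithm* knows $\mathcal J$, starts at $u_0=0$, and chooses $u_{k+1}$ as an arbitrary, possibly randomized, function of $F(u_0),\dots,F(u_k)$.

**Proposition 7 (No algorithm is faster in order).** *There are absolute constants $c,\varepsilon_0,\kappa_0>0$ with the following property. For all $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$, there are $n$ and $\mathcal J$ with $L/\sigma\le\kappa$ on $\mathcal U=\mathbb R^n$ such that, for every feedback algorithm, some continuously differentiable $F\in\mathcal F$ satisfies, with probability at least $\frac12$,*
$$\|F(u_k)\|>\varepsilon\|F(u_0)\|\quad\text{and}\quad\|u_k-\bar u\|>\varepsilon\|u_0-\bar u\|\qquad\forall k\le c\kappa^2\log(1/\varepsilon).$$

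*Proof.* Take
$$T=\big\lfloor(\beta\kappa/4)^2\big\rfloor,\qquad R=\Big\lfloor\frac{\log(1/(2\varepsilon))}{\log(5/\beta)}\Big\rfloor.$$
For suitable constants, $T\ge2$, $R\ge1$ and $D\ge c\kappa^2\log(1/\varepsilon)$. Let
$$\mathcal J=\{J_\mu+E:\mu\text{ a flow},\ \|E\|\le\beta/\sqrt T\}.$$
By Lemma 3 we may take $L=4$, and $\sigma\ge\beta/\sqrt T$. Thus $L/\sigma\le\kappa$.

*The solutions.* Let $\omega=(\omega_0,\dots,\omega_D)$ be a root-to-leaf path, $\mathbf 1_\omega$ its indicator flow, and $q$ the unit vector at the root. Define $\phi_{T-1}=1$ and $\phi_{j-1}=\phi_j/\alpha_j$, and put $W=\sum_{j=0}^{T-1}\phi_j\in[1,5]$. The solution of $J_{\mathbf 1_\omega}\bar u=q$ is supported on $\omega$, with
$$\bar u_{\omega_{iT+j}}=\frac{\sqrt T}{W}\Big(\frac\beta W\Big)^i\phi_j.$$
Therefore
$$\|\bar u\|\le\tfrac32\sqrt T,\qquad\delta:=\bar u_{\omega_D}\ge2\varepsilon\sqrt T/\beta.\tag{9}$$
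Neither $\|\bar u\|$ nor $\delta$ depends on $N$ or $\omega$.

*The plants.* Put $\eta_1=\delta/(4\sqrt{1+\|\bar u\|^2})$. For small enough $\eta\in(0,\eta_1)$, there is a smooth nondecreasing $\chi$ with
$$\chi=0\text{ on }[0,\eta],\qquad\chi=1\text{ on }[\eta_1,\infty),\qquad s\chi'(s)\le\frac{\beta}{5D\sqrt T}.$$
This is possible because $\int_0^{\eta_1}ds/s$ diverges. Write $\hat u=u/\sqrt{1+\|u\|^2}$, and for $1\le j\le D$ set
$$s_j(u)=\Big(\sum_{i=j-1}^D\big(|\hat u_{\omega_i}|-\eta\big)_+^2\Big)^{1/2}.$$
Let $\mu(u)$ equal $1$ at the root, $\chi(s_j(u))$ at $\omega_j$, and $0$ off the path. Since $s_j$ is nonincreasing in $j$, this is a flow. Define the continuously differentiable map
$$F_\omega(u)=J_{\mu(u)}u-q.$$

Where $\chi'(s_j)\ne0$ we have $s_j\ge\eta$, so $|\hat u_{\omega_{j-1}}|$ and $|\hat u_{\omega_j}|$ are at most $2s_j$. At such points $\|\nabla s_j\|\le(1+\|u\|^2)^{-1/2}$. The derivative of $J_\mu u$ with respect to $\mu_{\omega_j}$ has norm at most $\frac32|u_{\omega_{j-1}}|+|u_{\omega_j}|$. Hence
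$$\|\partial F_\omega(u)-J_{\mu(u)}\|\le\sum_{j=1}^D5s_j\chi'(s_j)\le\beta/\sqrt T,$$
and $F_\omega\in\mathcal F$. Moreover $s_j(\bar u)\ge4\eta_1-\eta\ge\eta_1$ for all $j$, so $F_\omega(\bar u)=0$.

Call a node $a$ *visible* at $u$ if $|\hat u_a|>\eta$. At most $\eta^{-2}$ nodes are visible at any point. If $\|u-\bar u\|\le\delta/2$, then $\hat u_{\omega_D}\ge\eta_1$, so $\omega_D$ is visible. Thus, whenever $\omega_D$ is invisible, (2) and (9) give
$$\|u-\bar u\|>\varepsilon\sqrt T/\beta\ge\varepsilon\|\bar u\|,\qquad\|F_\omega(u)\|>\varepsilon=\varepsilon\|F_\omega(0)\|.\tag{10}$$

*The information.* Let $F^k$ be defined like $F_\omega$, but with the terms $i\ge k$ deleted from every $s_j$. It depends only on $\omega_0,\dots,\omega_k$. It agrees with $F_\omega$ at any point where $\omega_k,\dots,\omega_D$ are invisible.

Take $N\ge2D/\eta^2$, draw $\omega$ uniformly, and fix the algorithm's random seed. Let $\tilde u_k$ be the inputs it produces when measurement $k$ is answered by $F^k$. For $k\ge1$, $\tilde u_k$ depends only on $\omega_0,\dots,\omega_{k-1}$. So the subtree rooted at $\omega_k$ contains a node visible at $\tilde u_k$ with probability at most $1/(N\eta^2)$. No node is visible at $\tilde u_0=0$.

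With probability at least $\frac12$, none of these events occurs for $k\le D$. In that case induction gives $u_k=\tilde u_k$, and (10) holds at every $u_k$ with $k\le D$. Averaging over the seed and over $\omega$ yields a fixed path with the stated property. ∎

## VII. Examples

### A. A ring on which OAG is unstable

Take $\mathcal U=[-1,1]^3$, $f=0$, $g(y)=\frac12\|y\|^2$ and $\Pi=I$. With indices modulo $3$, let
$$\pi_i(u,w)=u_i+h_i(u_{i+1})+w_i,\qquad0\le h_i'\le\gamma.$$
Then $\mathcal J$ consists of the matrices $I+M$, where $M$ has entries $M_{i,i+1}=c_i\in[0,\gamma]$ and is zero elsewhere.

For $h_i(s)=\gamma s$ and $w=0$, the Jacobian has eigenvalues $1-\gamma/2\pm\mathrm i\sqrt3\gamma/2$. If $\gamma\ge2$, the solution $\bar u=0$ is unstable under OAG for every $\tau>0$. No stability certificate for OAG, in any norm, can cover this range.

On the other hand, $M^3=c_1c_2c_3I$, so
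$$(I+M)^{-1}=\frac{I-M+M^2}{1+c_1c_2c_3}.$$
Every proper principal submatrix of $M$ has square zero. All principal minors of $I+M$ are therefore positive, and Proposition 4 gives $\sigma\ge1/(1+\gamma+\gamma^2)$. Algorithms 1 and 2 converge geometrically for **every** $\gamma$, all admissible $h_i$ and all $w$.

### B. A polytope without a common certificate

On a bounded box in $\mathbb R^2$, let $\gamma>0$ and
$$J_1=\begin{bmatrix}1&\gamma\\0&1\end{bmatrix},\qquad J_2=\begin{bmatrix}1&0\\-\gamma&1\end{bmatrix}.$$
A common matrix $P=\mathrm{diag}(1,t)$ requires $\gamma^2/4<t<4/\gamma^2$. The test of [1] thus fails for $\gamma\ge2$. In contrast, (6) holds for every $\gamma$ with $P_1=\mathrm{diag}(1,\gamma^2)$ and $P_2=\mathrm{diag}(\gamma^2,1)$.

## VIII. Conclusions

Under convex Jacobian uncertainty, feedback converges geometrically to the online approximate solution as soon as that solution is robustly unique. The rate previously obtained under strong monotonicity persists in this wider setting, where its order is optimal.

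The results have three limits. For a nonconvex linear fractional set, passing to the convex hull gives only a sufficient condition. For non-polyhedral constraints, Proposition 3 does not decide the borderline radius $\gamma=\sigma$. The lower bound is sharp up to an absolute constant and uses dimensions that grow with $\kappa$ and $1/\varepsilon$, so faster dimension-dependent methods are not excluded.
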